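# Iterative Data Curation at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Large data sets are cleaned by automated revisions, and a person can inspect only a few edits of each. We determine how fast errors can be removed in this way. The curator may check $n$ cells per revision. Revisions may be adversarial, except that each one, with probability at least $p$, lowers the number of errors by a fraction $g$. For small $p$ and $g$, removing $B$ errors without any release being worse than its predecessor takes
$$\Big(\frac1{pg}+\frac1{ng^2}\Big)\log B$$
revisions, up to logarithmic factors. When useful revisions are rare, we find the exact constant. One check per revision gives $4/5$ of the decay rate of a curator who is told the true quality of every revision. Two checks give $93.9\%$, three give $97.8\%$, and no procedure does better. The optimal procedure merges parts of revisions and turns earlier checks into data tests. Every rule that only accepts or rejects whole revisions is limited to a fraction $O(ng)$ of the informed rate.

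## 1 Introduction

Errors are common even in heavily used data sets (Northcutt et al., 2021). At scale, they are corrected by scripts and models that change many entries at once and break some of them. Yrjänäinen, Jonasson and Magnusson (2025), building on Voormann and Gut (2008), gave this practice a theory. In their procedure, a person inspects $n$ random edits of each revision, and the revision is accepted if enough of them are right. They assume that revision quality is i.i.d. and that revision size is binomial in the number of errors. The errors then form a branching process, which dies out exponentially fast under a suitable acceptance rule.

This leaves open the question that decides the cost of a curation project: for a given amount of manual work, what is the fastest possible decay? The question is hardest for mature data, where most revisions are useless and the good ones help only slightly. Distinguishing a revision that removes a fraction $g$ of the errors from one that adds as many can take about $1/g^2$ checks. A small fixed $n$ therefore seems inadequate.

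We show that a single check per revision is nearly enough. A set of edits can help only if more than half of the cells it changes are wrong. On cells not seen before, one check notices such a set with probability above $1/2$. There are only so many errors, so few cells need to be kept under observation, and on those cells the same checks can be reused for many revisions.

Several lines of work are related. Screening followed by a larger sample is classical in acceptance sampling (Dodge and Romig, 1941). Label audits can certify statistics of a fixed data set (Lin et al., 2026), and active model selection chooses among fixed classifiers (Karimi et al., 2021). Treating a growing region of disagreement separately from the remaining points is an idea of Hanneke (2025), who uses it to learn a fixed concept class.

Reusing checks against an adaptive proposer is a problem of adaptive data analysis (Dwork et al., 2015; Blum and Hardt, 2015), whose sample complexity was recently determined up to logarithms by Gribelyuk et al. (2026). Our data tests adapt their mechanism. Their results alone do not solve our problem, because a uniform holdout misses the errors once these are sparse. To our knowledge, no earlier work determines the optimal rate of curation.

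### 1.1 Contributions

1. **Optimal rate:** We determine the minimax number of revisions needed to reach error-free data, up to logarithmic factors, with no model for their size or content.
2. **Exact value of a check:** When useful revisions are rare, we give matching upper and lower bounds with an explicit constant for every $n$. The lower bound covers all procedures.
3. **Necessity of merging:** Accept/reject rules are polynomially slower, even with sequential sampling, stored tests and rollbacks.

## 2 Iterative Curation by Screening and Merging

A data set assigns a value to each cell of a finite set $\mathcal X$. Let $S^\star$ be the true data and $d$ the Hamming distance. In round $t$, a proposer submits $R_t$. The curator *audits* up to $n$ cells, learning their true values, and releases $S_t$. Write $E_t=d(S_t,S^\star)$. A *patch* is a set of edits to distinct cells, and its *gain* is the decrease in errors that it causes.

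Our procedure works in phases. A phase starts from a bound $W$ on the number of errors and lowers it to $W'=e^{-1/\kappa}W$, where $\kappa$ is a small constant. It processes $\ell$ proposals, in what we call *active* rounds. When a proposal needs more than $n$ audits, the curator spends the next rounds on it and ignores new proposals. The parameters are set in Section 3.

### Step 1: Open a Phase

Start with an empty *watch list* $U\subseteq\mathcal X$, with $M$ numbered slots for its cells. Secretly sample $N$ slots, uniformly with replacement. The cells that later occupy these slots form the *test suite*.

### Step 2: Split and Screen the Proposal

Split the edited cells into the old part $O$, inside $U$, and the fresh part $F$, outside $U$. Discard $F$ if its size is below a tolerance $w$. Otherwise audit $n'\le n$ cells of $F$, sampled uniformly with replacement. Discard $F$ if the current release is right at all of them.

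### Step 3: Confirm the Fresh Part

If the screen finds an error, audit a second sample from $F$. With probability $H/H_1$ it is *long*, of size $H_1$, and otherwise it has size $H$. Discard $F$ if this sample contains fewer than $H/4$ errors.

Otherwise *admit* $F$: add its cells to $U$, place them in the next free slots, and audit those in sampled slots. Allow exactly $\lceil 6N|F|/(Mn)\rceil$ rounds for this, so that the timing does not reveal the suite. If the slots or the allotted time run out, stop curating.

### Step 4: Test, Merge and Release

Submit the edits on $O$ and, if it was admitted, the edits on $F$ to the suite as separate patches. Apply those that pass. The suite, constructed in Appendix A.1, needs no further audits. With high probability, passing patches have gain at least $w$ and failing patches have gain below $3w$.

## 3 Theoretical Guarantees

We make the following assumptions.

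- **(a)** Any assignment of values to cells is a valid data set, and $E_0\le B$. Neither $|\mathcal X|$ nor the size of a revision is restricted.
- **(b)** Audits are exact. The curator makes at most $n\ge1$ per round, adaptively and on any cells.
- **(c)** The proposer knows $S^\star$, the curator's algorithm and all releases. It does not see the audits or the curator's random choices.
- **(d)** Call $R_t$ *useful* if $d(R_t,S^\star)\le(1-g)E_{t-1}$. Conditionally on the whole past, $R_t$ is useful with probability at least $p$. Otherwise it is arbitrary.

For binary cells, an audit is the edit oracle of Yrjänäinen et al. (2025). For larger alphabets, the auditor also records the right value.

Their binomial model satisfies (d). When its edit rate is at least $\lambda_0$ and its error rate is at most $1/4$, the relative gain is at most $1$ and has mean at least $\lambda_0/2$. It is then at least $\lambda_0/4$ with probability at least $\lambda_0/4$.

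Let $T^\star$ be the least $T$ for which some curator, given $n,p,g,B,\eta$, ensures
$$P(E_0\ge E_1\ge\dots\ge E_T=0)\ge1-\eta$$
on every instance satisfying (a)–(d). Define $T^{\rm ar}$ in the same way for *accept/reject* curators, which must release one of $S_0,R_1,\dots,R_t$. Put
$$\Lambda=\log\frac{n\log B}{pg\eta},\qquad 
\theta_n=1+\max_{1/2\le\rho\le1}\frac{2\rho-1}{\rho}\cdot\frac{(1-\rho)^n}{1-(1-\rho)^n}.$$
Limits are taken along any sequence of parameters with $B\ge3$ and
$$p\le\tfrac18,\qquad \eta\le\tfrac12,\qquad g\Lambda\to0,\qquad \Lambda/\log B\to0. \tag{1}$$
For example, (1) holds if $g\to0$, $B=\lceil e^{1/g}\rceil$, and $n,1/p,1/\eta$ are polynomially bounded in $1/g$.

**Theorem 3.1.** *Assume (1). There are absolute constants $c,C>0$ such that the following hold eventually along the sequence.*

1. *For every audit budget $n$,*
$$c\Big(\frac1{pg}+\frac1{\Lambda ng^2}\Big)\log B\le T^\star\le C\Lambda^6\Big(\frac1{pg}+\frac1{ng^2}\Big)\log B.$$
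2. *If $n$ is fixed and $p\Lambda^6/g\to0$, then*
$$T^\star=(\theta_n+o(1))\frac{\log B}{pg}.$$
3. *Accept/reject curators need $T^{\rm ar}\ge c\log B/(npg^2)$.*

*An informed curator, who is told $d(R_t,S^\star)$ and $E_{t-1}$ in every round, needs $(1+o(1))\log B/(pg)$ rounds.*

*Proof.* Combine Theorems 3.3–3.6 below. Fix $\kappa$ for part 1, and let $\kappa\downarrow0$ after taking the limit for part 2. The informed curator can accept exactly the improving proposals, so $\lfloor g^{-1}\log B\rfloor+1$ useful rounds suffice. A Chernoff bound gives its stated time. ∎

**Remark 3.2.** The best attainable fraction of the informed rate in part 2 is $1/\theta_n$. For $n=1$ the maximum is at $\rho=2/3$, so $1/\theta_1=4/5$. Also $1/\theta_2\approx0.939$, $1/\theta_3\approx0.978$, and $1/\theta_n\ge1-2^{-n}$. By part 1, the rarity condition in part 2 is necessary up to powers of $\Lambda$.

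### 3.1 The Rate Is Attainable

**Theorem 3.3.** *Let $0<\kappa\le1/10$, $\log B\ge\kappa^{-2}$ and $p,g,\eta\le1/2$. The procedure of Section 2 gives*
$$T^\star\le\left[(1+O(\kappa))(1+2g\Lambda)\frac{\theta_n}{pg}+C_\kappa\Big(\frac{\Lambda^3}{g}+\frac{\Lambda^6}{ng^2}\Big)\right]\log B.$$

*Proof.* In this proof $C$ depends only on $\kappa$. Run phases with $W=B,\ e^{-1/\kappa}B,\dots$ while $W\ge1$. There are at most $\kappa(1+\kappa)\log B$ phases, and if all succeed no error remains.

Set $n'=\min\{n,\lceil\log_2(1+1/\kappa)\rceil\}$ and $\theta=\theta_{n'}\le(1+\kappa)\theta_n$. Choose
$$w=\frac{\kappa gW'}8,\qquad \ell=\Big\lceil\frac{\theta(1+\kappa+2g\Lambda)}{\kappa(1-\kappa)^2pg}\Big\rceil,\qquad H=\lceil24(\Lambda+\log\ell)\rceil,$$
$$\rho_0=\frac{\kappa}{n'H},\qquad H_1=\Big\lceil\frac H{2\rho_0}\Big\rceil,\qquad M=\Big\lceil\frac{8W}{\rho_0}\Big\rceil,\qquad\alpha=\frac wM.$$
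Then $H\le C\Lambda$, $H_1\le C\Lambda^2$ and $1/\alpha\le C\Lambda/g$. The suite of Lemma A.1 has size $N\le C\Lambda^6/g^2$.

For adapted $X_t\in[0,1]$ with conditional means $\mu_t$, the variable $\exp(z\sum X_t-(e^z-1)\sum\mu_t)$ has mean at most $1$. Taking $z=1,-1,-\kappa$, each of the following fails with probability at most $e^{-\Lambda}$:
$$\sum X_t\le2\sum\mu_t+\Lambda,\quad \sum\mu_t\le2\sum X_t+2\Lambda,\quad \sum X_t\ge(1-\kappa)\sum\mu_t-\frac\Lambda\kappa. \tag{2}$$

Consider a phase that starts with at most $W$ errors. Analyze it as if the suite audits always fit in their allotted time. We verify this last.

**Correct decisions.** Let $\rho$ be the fraction of cells of $F$ at which the release is wrong. A confirmation is *correct* if it admits $F$ when $\rho\ge1/2$, admits $F$ when the sample is long and $\rho\ge\rho_0$, and discards $F$ when $\rho\le\rho_0/8$. By Chernoff bounds, each is incorrect with probability at most $e^{-H/24}\le e^{-\Lambda}/\ell$.

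Cells outside $U$ have not been edited during the phase. The admitted sets therefore bring at most $W$ errors into $U$. If confirmations are correct, then $|U|\le8W/\rho_0\le M$, and there are at most $M/w=1/\alpha$ admissions.

Each correctly passed patch removes at least $w$ errors from $U$, so at most $1/\alpha$ patches pass. By Lemma A.1 and induction, all verdicts of the suite are correct except with probability $e^{-\Lambda}$. In particular, the error count never increases.

**Progress.** Let $E$ be the current number of errors, and define
$$\Phi=\theta\cdot\#\{\text{errors outside }U\}+\#\{\text{errors inside }U\}.$$
Thus $E\le\Phi\le\theta E$. Admitting $F$ lowers $\Phi$ by $(\theta-1)\rho|F|$, and applying a patch lowers it by the gain.

Suppose the proposal is useful. The gains of its two parts satisfy $\Gamma_O+\Gamma_F\ge gE$. Every edit to a correct cell creates an error, so $\Gamma_F\le(2\rho-1)|F|$.

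If $\Gamma_F>3w$, then $|F|>w$ and $\rho>1/2$. The screen then finds an error with probability $P_\rho=1-(1-\rho)^{n'}\ge1/2$, and the definition of $\theta$ gives
$$P_\rho\big[(\theta-1)\rho|F|+\Gamma_F\big]\ge(1-P_\rho)(2\rho-1)|F|+P_\rho\Gamma_F\ge\Gamma_F. \tag{3}$$
With correct decisions, $\Phi$ falls by at least
$$X=(\Gamma_O-3w)^++\mathbb I\{\Gamma_F>3w,\ \text{the screen finds an error}\}\big[(\theta-1)\rho|F|+\Gamma_F-3w\big].$$
By (3), $\mathbb E X\ge gE-6w$. The same bound holds for $\min\{X,2g\Phi\}$. Indeed, $X$ takes its largest value with probability at least $1/2$, so if truncation matters, the truncated mean is at least $g\Phi$.

Index the active rounds by $t$, and let
$$Y_t=\min\Big\{1,\frac{\Phi_{t-1}-\Phi_t}{2g\Phi_{t-1}}\Big\}.$$
Set $Y_t=1$ instead if $E\le W'$ before the round, or if a decision up to and including this round is incorrect. Then $Y_t\in[0,1]$. Since $6w\le\kappa gW'$, its conditional mean is at least $p(1-\kappa)/(2\theta)$.

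By (2), $2g\sum Y_t\ge1/\kappa+1$. If all decisions were correct and $E$ stayed above $W'$, we would have $\Phi_\ell\le\theta We^{-1/\kappa-1}<W'$, a contradiction.

**Time spent on confirmations.** Let $V_t\le H_1$ count the confirmation audits for active round $t$. Let $I_t$ indicate a long confirmation with $\rho\ge\rho_0$. The expected size of a confirmation is at most $2H$. A set with $\rho<\rho_0$ triggers one with probability at most $n'\rho_0$. Hence
$$\mathbb E[V_t\mid\text{past}]\le2\kappa+2H_1\mathbb E[I_t\mid\text{past}].$$
With correct decisions, $\sum I_t\le1/\alpha$. Apply (2) to $I_t$ and then to $V_t/H_1$. This gives $\sum V_t\le4\kappa\ell+C\Lambda^3/g$, which also bounds the rounds spent on confirmations.

**Time spent on the suite.** Cut the slots into consecutive groups of size $\lceil w\rceil$. There are at most $1/\alpha+1$ groups, and $N\alpha\ge60\Lambda_1$ in the notation of Lemma A.1. By a Chernoff bound, except with probability $e^{-\Lambda}$, every group holds at most $2N\lceil w\rceil/M$ samples.

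An admitted $F$ meets at most $3|F|/\lceil w\rceil$ groups. Its audits therefore fit in the allotted time, which totals at most $6N/n+1/\alpha$ rounds.

A phase thus fails with probability at most $6e^{-\Lambda}$. Otherwise it takes at most $(1+4\kappa)\ell+C\Lambda^3/g+6N/n$ rounds. Summing over phases gives the stated time and a failure probability below $\eta$. ∎

### 3.2 The Rate Cannot Be Improved

The lower bounds assume (1) and use binary cells, so data sets are subsets of $\mathcal X$. A cell is *true* if it belongs to $S^\star$. Unless stated otherwise, $S_0=\emptyset$. We use three conventions.

**Hidden cells.** The true cells lie in finitely many disjoint *blocks*, placed uniformly at random in a very large $\mathcal X$. A block is *hidden* until the proposer shows it. We analyze the run in which audits of hidden cells return "false". This run reveals nothing about their positions.

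As $|\mathcal X|\to\infty$, with probability tending to one, no audit and no release of size at most $2B$ involves a hidden cell. This holds uniformly over curators, and we assume it throughout. The analyzed run then equals the real one. Since $|S^\star|\le B$, no release with at most $B$ errors contains a hidden cell.

**Plans.** We describe a random instance and a plan for the proposer. The actual proposer follows the plan while it is defined and satisfies (d), and proposes $S^\star$ thereafter. Every realization with $E_0\le B$ is thus admissible. It suffices to show that, with probability $1-o(1)$, we have $E_0\le B$ and the curator fails while the plan is followed.

**Probabilities.** "With high probability" means failure probability $o(e^{-C\Lambda})$ for every constant $C$. We may therefore take union bounds over $e^{O(\Lambda)}$ events, including all rounds and blocks. By (1), failure probabilities $e^{-c/g}$ and $\exp(-cg^2B^\kappa)$ qualify for fixed $c,\kappa>0$.

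**Theorem 3.4.** *Every curator, even an informed one, needs $(1-o(1))\log B/(pg)$ rounds. Moreover, $T^\star\ge c\log B/(\Lambda ng^2)$.*

*Proof.* For the first bound, take $B$ hidden true cells. In each round, with probability $p$, show $\lceil gh\rceil$ of the $h$ that remain hidden. Propose all cells shown so far. Since $E_{t-1}\ge h$, this satisfies (d). Reducing $h$ to $g^{-2}$ takes $(1-o(1))g^{-1}\log B$ such steps, and the law of large numbers gives the bound.

For the second bound, put $D=\lceil100\Lambda\rceil$, $\gamma=4gD=o(1)$ and $L=\lfloor\frac12\log_2B\rfloor$. Stage $i\le L+1$ has $D$ blocks of size $s_i=\lfloor2^{-i}B/D\rfloor$, shown when the stage begins. Each block has an independent uniform sign $\sigma$, and its cells are independently true with probability $1/2+\sigma\gamma$.

A block is *solved* if the release gives the likelier value to more than half its cells. The stage ends when more than $3D/4$ of its blocks are solved.

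In stage $i$, let $X$ equal $S^\star$ on earlier stages, equal the release on this stage, and be empty elsewhere. Then $d(X,S^\star)\le\min\{E_{t-1},2Ds_i\}$. Propose $X$ with a uniformly chosen block of this stage overwritten by a uniformly chosen constant.

With probability at least $1/8$, this gives an unsolved block its likelier value. At least $s_i/2$ cells change, and only $o(\gamma s_i)$ of them have been audited. By Hoeffding's inequality, the gain is at least $\gamma s_i/2=2gDs_i$ with high probability. Thus (d) holds.

Let $A=\lfloor D/(64\gamma^2)\rfloor$ and $T_0=\lfloor A/n\rfloor$. Consider $T_0$ rounds of a stage, ignoring its ending rule. If the cells were fair coins independent of the signs, each release would solve more than $3D/4$ blocks with probability at most $e^{-D/8}$. The likelihood ratio of the real experiment to this one has second moment at most $(1+4\gamma^2)^A\le e^{D/16}$. By Cauchy–Schwarz, the stage ends within $T_0$ rounds with probability at most
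$$\sqrt{(T_0+1)e^{-D/16}}=o(1/\log B).$$
Hence $T^\star\ge LT_0$. This proves the claim when $T_0\ge1$. When $T_0=0$, the claimed bound is $O(\log B)$ and follows from the first one. ∎

The next proof supplies the exact constant. The proposer hides useful patches among decoys. It has only finitely many errors to work with, so it must offer missed patches again. It conceals this by also repeating decoys, at a rate adapted to the curator's success.

**Theorem 3.5.** *If $n$ is fixed and $p\to0$, then $T^\star\ge(\theta_n-o(1))\log B/(pg)$. The bound holds even if releases may increase the number of errors.*

*Proof.* Fix $0<\kappa\le1/100$, and let $\rho\in(1/2,1)$ attain the maximum defining $\theta_n$. Set
$$P=1-(1-\rho)^n,\qquad v=\frac{1-\rho}{2\rho-1},\qquad \pi=\frac p{1+vP}.$$
Then
$$\theta_n=\frac{1+vP}{P(1+v)}. \tag{4}$$
The tangent at $k=n$ to the strictly concave function $1-(1-\rho)^k$ gives $a_0,a_1>0$ with
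$$1-(1-\rho)^k\le a_0+a_1k\quad(k\ge0),\qquad a_0+a_1n=P. \tag{5}$$

**The data.** Let $B_i=B(1-\kappa-20\kappa^2)^i$, and let $L$ be the last index with $B_L\ge B^\kappa$. Each stage $i=0,\dots,L+1$ has $K$ blocks of size $s_i$, where
$$K=\Big\lceil\frac{\kappa}{(1+v)g\pi}\Big\rceil,\qquad s_i=\Big\lceil\frac{(1+\kappa)gB_i}{2\rho-1}\Big\rceil.$$
Each block is independently *rich* with probability $\pi$, and otherwise *empty*. Cells of rich blocks are independently true with probability $\rho$. All other cells are false.

Write $D=\pi K$. This is of order $1/g$, and $D=o(K)$. With high probability, each stage has $(1+o(1))D$ rich blocks, each with $(\rho+o(1))s_i$ true cells. Stage $i$ then has $(1+o(1))\kappa(1+\kappa)B_i$ true cells. Stages $i,i+1,\dots$ have at most $(1-15\kappa)B_i$ in total. In particular, $E_0\le B$.

The plan runs stages $1,\dots,L$ for $T_0=\lfloor(1-6\kappa)K/P\rfloor$ rounds each. Stage $L+1$ stays hidden.

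**The base.** At the start of stage $i$, show a reference data set $V$. It consists of the true cells of stages before $i-1$ and all cells of the rich blocks of stage $i-1$. During the stage, $V$ changes only by corrections. In each round, define
$$X=\begin{cases}S_{t-1}&\text{if }d(S_{t-1},V)\le6\kappa B_i,\\ V&\text{otherwise.}\end{cases}$$
The reference has at most $(1-13\kappa)B_i$ errors, of which at most $3\kappa B_i$ lie in stages $i-1$ and $i$. A release that is better than $V$ and more than $6\kappa B_i$ away must correct more than $3\kappa B_i$ errors of $V$. It would then contain a hidden cell. Therefore
$$d(X,S^\star)\le\min\{E_{t-1},B_i\},$$
and any patch of $X$ with gain at least $gB_i$ gives a useful proposal. We use two kinds of patches.

**Gifts.** Cut the union of the rich blocks of stage $i-1$ into chunks of size $\lceil(1+\kappa)gB_i/(1-\rho)\rceil$. There are at least $(1-o(1))vD$ chunks. A *gift* proposes $X$ with the next chunk set to its true values, and makes the same correction in $V$.

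Given the past, the unaudited cells of that chunk are independently wrong in $X$, each with probability at least $1-\rho$. Only $o(gB_i)$ cells have been audited. So gifts are useful with high probability.

**Offers.** An *offer* proposes $X\cup b$ for a block $b$ of stage $i$. A shown block is *touched* if $X$ contains more than $\kappa(2\rho-1)s_i/4$ of its cells. All other blocks are untouched. At most $24/g=o(K)$ blocks are touched at any time. Offering an untouched rich block has gain at least
$$(1-\kappa/4-o(1))(2\rho-1)s_i\ge gB_i.$$

Blocks are offered in at most $J=\lceil1/(a_0\kappa)\rceil$ passes. Each block has independent uniform labels $\tau_1,\dots,\tau_J,\xi\in[0,1]$, which the proposer samples only as far as needed. Every offer is made at a *level* in $\{1,1-\kappa,(1-\kappa)^2,\dots\}$.

In pass $j$, group the blocks still in play into *cohorts* by the sequence of levels of their earlier offers. Process the cohorts in a fixed order. For the current cohort, use the following notation:

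- $Q^\circ$ is the level of its previous offer, or $1$ in the first pass.
- $Q$ is the current level, initially $Q^\circ$.
- $Z$ is the set of its blocks that have not yet had their turn.
- $Z$ contains $G$ empty blocks and $r$ rich blocks, of which $u$ are untouched.

Before each round, repeat the following until neither rule applies. If $Z=\emptyset$, move to the next cohort. If
$$u<\pi(r+GQ/Q^\circ), \tag{6}$$
*lower* $Q$ to $(1-\kappa)Q$, and if this makes $Q<\kappa$, *retire* all of $Z$ from play.

To make an offer, give turns to the blocks of $Z$ in increasing order of $\tau_j$. An empty block with $\xi>Q$ is silently *dropped* from play. The first other block is offered. A block is retired after its $J$th offer.

The number of empty blocks of $Z$ with $\xi\le Q$ is binomial with mean $GQ/Q^\circ$. By Jensen's inequality and the failure of (6), the offered block is rich and untouched with probability at least $\pi$. Lemma A.2 shows that, with high probability, the blocks last for all $T_0$ rounds.

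**Mixing the two.** In each round, make a gift with probability $(p-\pi)/(1-\pi)=(1+o(1))vP\pi$, and otherwise make an offer. The proposal is then useful with probability at least $p$. With high probability a stage uses $(1-6\kappa+o(1))vD$ gifts, so the chunks also suffice.

The plan therefore lasts $LT_0$ rounds, with true cells still hidden at the end. By (4),
$$LT_0\ge(1-O(\kappa)-o(1))\frac{\log B}{\kappa}\cdot\frac{\kappa}{(1+v)g\pi P}=(1-O(\kappa)-o(1))\frac{\theta_n\log B}{pg}.$$
Let $\kappa\downarrow0$. ∎

**Theorem 3.6.** $T^{\rm ar}\ge c\log B/(npg^2)$.

*Proof.* Put $K=\lfloor1/p\rfloor\ge8$, $L=\lfloor\log B/(8g)\rfloor$ and $e_i=\lfloor(B/3)(1-2g)^i\rfloor$. Eventually $ge_{i-1}\le e_{i-1}-e_i\le3ge_{i-1}$ for all $1\le i\le L$.

Stage $i$ has $K$ blocks of size $2e_{i-1}-e_i$, shown when it begins. One uniformly chosen block contains a uniformly chosen set of $2(e_{i-1}-e_i)$ true cells, and the others contain none. A further $2e_L$ true cells stay hidden. Let $S_0$ consist of $e_0$ false cells outside the blocks, so that $E_0=3e_0\le B$.

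In stage $i$, propose the true cells of earlier stages together with a uniformly chosen block of this stage. The right block gives $3e_i$ errors. Every other block gives $4e_{i-1}-e_i>3e_{i-1}$ errors. The stage ends when the right proposal is released.

The stage starts from a release with $3e_{i-1}$ errors, and all other available versions are worse. Thus (d) holds while the curator keeps this release. To avoid increasing the errors, its first change must select the right block.

Compare the first $A=K/(48g)$ audits of the stage with a run in which every audit of its blocks returns "false". Each cell audited in that run is true with probability at most $6g/K$. The block selected in that run is right with probability at most $1/K$.

Conditionally on earlier stages, the curator therefore finishes this stage within $A/n$ rounds, without increasing the errors, with probability at most $6gA/K+1/K\le1/4$. By Azuma's inequality, with probability $1-o(1)$ this happens in at most half the stages. Hence $T^{\rm ar}\ge LA/(2n)$. ∎

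## 4 Conclusion

The time needed for curation has two components. The term $1/(pg)$ is the wait for useful revisions, and $1/(ng^2)$ is the cost of building data tests. With merging, these costs add. With accept/reject decisions, the second is multiplied by at least a constant times $1/p$. When waiting dominates, $n$ checks per revision achieve exactly $1/\theta_n$ of the informed rate.

The results are asymptotic. The constants in the lower-order terms are large, and we have not evaluated the procedure empirically. We assume exact and secret audits, known values of $p$, $g$ and $B$, and edits that can be applied separately. The optimal constant for noisy auditors, and the optimal rate for text under general edit distance, remain open.

## A Proofs and Detailed Derivations

### A.1 The test suite

The suite is a chain of samples in which neighbors correct each other, a design due to Gribelyuk et al. (2026). We need a version whose cells arrive over time. Since the curator knows every edit, the description-length method (Dwork et al., 2015; Blum and Hardt, 2015) gives a short direct proof.

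**Lemma A.1.** *Let $0<\alpha\le1$. Suppose a process fills up to $M$ slots with cells and submits at most $2\ell$ patches on filled slots. Suppose it depends on the sampled slots only through the verdicts. Put*
$$J=\lceil\log_2(1/\alpha)\rceil+2,\quad \tau=\alpha/J,\quad Z=2\ell+\lceil1/\alpha\rceil+1,$$
$$\Lambda_1=\Lambda+\log(16JZ^2),\quad s=\lceil60\Lambda_1/\tau^2\rceil.$$
*There is a suite with $N=Js$ samples for which the following holds with probability at least $1-e^{-\Lambda}$. As long as at most $1/\alpha$ patches have passed, the next patch receives a verdict. Its gain is at least $\alpha M$ if it passes, and below $3\alpha M$ if it fails.*

*Proof.* Let $y_i$ be the indicator vector of the true value in slot $i$. Represent a patch by $c$, where $c_i$ is the indicator vector of the new value minus that of the old value, and is zero on unedited slots. Use the inner product $\langle c,h\rangle=M^{-1}\sum_i c_i\cdot h_i$. Then $\|c\|^2\le2$, $|c_i\cdot y_i|\le1$, and the gain is $M\mu(c)$, where $\mu(c)=\langle c,y\rangle$.

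Split the samples into $J$ groups of size $s$. Let $\mu_j(c)$ be the average of $c_i\cdot y_i$ over group $j$, and let $\epsilon_j=\mu_j-\mu$. Maintain vectors $h_j$, initially zero, and estimates
$$A_j(c)=\mu_j(c)-\langle c,h_j\rangle.$$
To test $c$, repeatedly take the least $j<J$ with $|A_j(c)-A_{j+1}(c)|>\tau$. With $\sigma$ the sign of this difference, make the *correction*
$$h_j\leftarrow h_j+\sigma\tau c/3,\qquad h_{j+1}\leftarrow h_{j+1}-\sigma\tau c/6.$$
When no such $j$ remains, pass the patch exactly if $A_1(c)\ge2\alpha$. This uses true values only at sampled slots.

A *step* is a correction or a verdict. Let $m_j$ count corrections between groups $j$ and $j+1$, let $m_0$ count passes, and put $m_J=0$. Define
$$\Psi=\sum_{j=1}^J2^j\big(2\epsilon_j(h_j)-\|h_j\|^2\big).$$
A correction between $j$ and $j+1$ increases $\Psi$ by
$$2^j\Big(\frac{2\tau}3|A_j(c)-A_{j+1}(c)|-\frac{\tau^2}6\|c\|^2\Big)\ge\frac{2^j\tau^2}3. \tag{7}$$

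Fix $j$, and condition on all randomness except group $j$. The *record* of this group lists the steps at which it was corrected, with the partner and sign. For $j=1$, it also lists the steps at which a patch passed. The record has $m_{j-1}+m_j$ entries.

Given the record, the run can be replayed without group $j$. At an unlisted step, correct the first violated pair not involving $j$, or give the verdict if there is none. Within $Z$ steps there are at most $(4Z)^r$ records with $r$ entries. A record and a step number determine $h_j$ and the cells on its support.

For fixed $h$ with $|h_i\cdot y_i|\le1$, Bernstein's inequality gives $\epsilon_j(h)\le\|h\|\sqrt{2x/s}+x/s$ except with probability $e^{-x}$. This implies $2\epsilon_j(h)-\|h\|^2\le4x/s$. Take $x=r\Lambda_1$ and a union bound over groups, steps and nonempty records. Except with probability $e^{-\Lambda}/2$,
$$2\epsilon_j(h_j)-\|h_j\|^2\le(m_{j-1}+m_j)\tau^2/15 \tag{8}$$
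throughout the first $Z$ steps, whenever $\max_i|h_{j,i}\cdot y_i|\le1$. For an empty record, $h_j=0$ and (8) is trivial.

By Hoeffding's inequality, except with probability $e^{-\Lambda}/2$, we also have $|\epsilon_J(c)|\le\tau$ for every patch in the replay of the empty record of group $J$.

On these events, we claim that
$$\sum_{j=1}^{J-1}2^jm_j\le m_0 \tag{9}$$
while $m_0\le1/\alpha$. Suppose this holds before a step. After the step, there have been at most $1/(2\alpha)+1$ corrections. So at most $Z$ steps have occurred, and $|h_{j,i}\cdot y_i|\le(\tau/3)(1/(2\alpha)+1)\le1$. Writing $m$ for the left side of (9), inequalities (7) and (8) give
$$m\tau^2/3\le\Psi\le(2m_0+3m)\tau^2/15.$$
Thus $m\le m_0$, which proves the claim.

In particular, every test terminates. Since $2^{J-1}>1/\alpha$, (9) also forces $m_{J-1}=0$. Hence $h_J=0$ and $|A_J(c)-\mu(c)|\le\tau$. At a verdict, neighboring estimates differ by at most $\tau$, so $|A_1(c)-\mu(c)|\le J\tau=\alpha$. ∎

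### A.2 The search bound for Theorem 3.5

**Lemma A.2.** *In each stage of the plan in Theorem 3.5, with high probability the blocks do not run out within $T_0$ rounds.*

*Proof.* We use the notation of that theorem. Constants may depend on $n$ and $\kappa$. The numbers of levels, cohorts and lowerings in a stage are bounded by such constants. Fix a sufficiently small constant $\delta>0$, and an integer $k_{\max}$ with $(1-\rho)^{k_{\max}}\le\delta$.

For an empty block $b$, count the distinct cells audited after its first offer and before it leaves play, stopping the count at $k_{\max}$. Call the current count $k_b$, and put $x_b=(1-\rho)^{k_b}$.

The proof has three parts. A level can fall only after the empty blocks have been audited. This property passes to the blocks that survive. A martingale then converts it into a cost in rounds.

**A lowering requires audits.** We claim that, with high probability, whenever the level is lowered from $Q$,
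$$\sum_{b\in Z\text{ empty}}(x_b-Q)\le3\delta K. \tag{10}$$

Fix a schedule specifying the rounds of all lowerings. Consider the run that follows this schedule instead of testing (6), stopping if it cannot continue. Give an observer the earlier stages, all block positions, the curator's randomness, and all turns, drops, proposals and audit answers.

For this observer, the likelihood factors over blocks, so their types remain independent. A block of $Z$ with $k$ audited cells, all false, is rich with conditional probability
$$\frac{\pi(1-\rho)^k}{\pi(1-\rho)^k+(1-\pi)Q^\circ}=(1+o(1))\frac{\pi(1-\rho)^k}{Q^\circ},$$
uniformly in $k$, since $Q^\circ\ge\kappa$ and $\pi\to0$.

The observer knows which blocks are untouched. Sum these probabilities over the untouched blocks of $Z$ in which no true cell has been found. The sum is $O(D)$. By a Chernoff bound, $u$ is at least this sum minus $\delta D$, except with probability $e^{-cD}$.

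The sum covers all but $o(K)$ of the empty blocks of $Z$, and capping $k_b$ changes $x_b$ by at most $\delta$. Therefore, at a lowering in this run,
$$\sum_{b\in Z\text{ empty}}x_b\le(1+o(1))\frac{Q^\circ}{\pi}(u+\delta D)+\delta K+o(K).$$
There are only $(T_0+1)^{O(1)}=e^{O(\Lambda)}$ schedules. With high probability the bound holds for all of them, including the schedule that the plan produces. Combining it with (6) and $r=o(K)$ gives (10).

**The bound is inherited.** At a lowering in pass $j$, condition on the past and on all block types, and freeze the values $x_b$. The remaining labels $(\tau_j,\dots,\tau_J,\xi)$ of the empty blocks in $Z$ are independent and uniform on a box.

Approximate all sub-boxes from inside and outside using a fixed finite grid, and apply Hoeffding's inequality. Together with (10), this shows that with high probability, simultaneously for every sub-box $\mathcal H$,
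$$\sum_{\substack{b\in Z\text{ empty}\\ \text{labels of }b\text{ in }\mathcal H}}(x_b-Q)\le4\delta K. \tag{11}$$

Suppose now that the blocks run out. Group the retired empty blocks into *classes* by their sequences of offer levels $Q_1,\dots,Q_j$. There are boundedly many classes. Let $k_{b,i}$ be the increase of $k_b$ between the $i$th offer of $b$ and its next turn or retirement. Define
$$c_b=\sum_{i=1}^jQ_i(a_0+a_1k_{b,i}).$$
We claim that $c_b$ has average at least $1-3\kappa$ in each class of size at least $\sqrt\delta K$.

If $j=J$, then $c_b\ge Ja_0\kappa\ge1$. Otherwise the class was retired when the level fell to some $Q_{j+1}<\kappa$. Let $\bar k_i$ be the class average of $k_{b,i}$, and put
$$y_i=(1-\rho)^{\bar k_1+\dots+\bar k_{i-1}}.$$

Fix $i\le j+1$ with $Q_i<1$. When the level of this class was lowered to $Q_i$, all its members were in $Z$. Within a cohort, the turns at a given level are consecutive. Hence the class consists exactly of the empty blocks of that $Z$ whose remaining labels lie in a box.

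Audit counts only increase, so (11) and Jensen's inequality give
$$y_i\le\frac{Q_i}{1-\kappa}+4\sqrt\delta\le\frac{Q_i}{1-2\kappa}$$
for sufficiently small $\delta$. The same bound is trivial when $Q_i=1$. By (5), the class average of $c_b$ is at least
$$(1-2\kappa)\sum_{i=1}^jy_i\big(1-(1-\rho)^{\bar k_i}\big)=(1-2\kappa)(1-y_{j+1})\ge1-3\kappa,$$
as claimed.

**The cost in rounds.** Regard $c_b$ as a running total. Let $Q_b$ be the level of the last offer of $b$, initially $1$. Define
$$\mathcal M=\sum_{\substack{b\text{ empty}\\\text{not dropped}}}\frac{1-3\kappa-c_b}{Q_b}+a_0\#\{\text{offers of empty blocks}\}+a_1\#\{\text{counted audits}\}.$$
Audits and retirements leave $\mathcal M$ unchanged.

At a turn at level $Q$, an empty block survives with probability $Q/Q_b$. If it survives, its new summand together with the added $a_0$ equals $(1-3\kappa-c_b)/Q$, with $c_b$ taken before the turn. Otherwise its summand vanishes. So, conditionally on the types, $\mathcal M$ is a martingale.

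Its increments are bounded, because $Q\ge\kappa$ and $k_b\le k_{\max}$. There are at most $JK$ turns, and $\mathcal M$ starts at $(1-3\kappa-o(1))K$. By Azuma's inequality, with high probability it stays above $(1-4\kappa)K$.

If the blocks run out within $T_0$ rounds, the large classes contribute at most zero to the first sum. The small classes contribute at most $\kappa K$ when $\delta$ is small enough. By (5),
$$\mathcal M\le\kappa K+(a_0+a_1n)T_0=\kappa K+PT_0\le(1-5\kappa)K,$$
a contradiction. ∎
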